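# Exact Posterior Contraction Rates for Matérn and Confluent Hypergeometric Priors with a Learned Anisotropy Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian process priors with Matérn or Confluent Hypergeometric (CH) covariance are usually fitted by learning their lengthscales from the data. For regression with fixed design in dimension $d$, Fang and Bhadra (2023) showed that a hyperprior on a single lengthscale gives the minimax rate for $\eta$-regular functions when $\eta$ is at most the smoothness parameter $v$. In this paper the whole anisotropy matrix is learned, by a hyperprior or by maximum marginal likelihood. We prove an oracle inequality for the posterior risk that holds for every design and every regression function. We then determine the worst-case rate for functions of $k$ unknown linear combinations of the covariates, with unknown regularities $\eta_1,\dots,\eta_k$. It is exactly
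$$n^{-1/(2+\sum_i 1/\eta_i^*)},\qquad \eta_i^*=\min(\eta_i,\,v+k/2),$$
with no logarithmic factor. Thus the posterior is minimax optimal if and only if $\max_i\eta_i\le v+k/2$. In the isotropic case the range of adaptation grows from $(0,v]$ to $(0,v+d/2]$, and this range is sharp. If $v$ is also estimated, the posterior mean is minimax optimal for all regularities.

## 1. Introduction

A Gaussian process prior on a regression function is specified by a covariance function, and the accuracy of the posterior depends on how that function is tuned. Two families let the user set the smoothness of the process through a parameter $v>0$. The first is the Matérn class
$$M(h;v,\phi,\sigma^2)=\sigma^2\frac{2^{1-v}}{\Gamma(v)}\Big(\frac{\sqrt{2v}\,|h|}{\phi}\Big)^v\mathcal K_v\Big(\frac{\sqrt{2v}\,|h|}{\phi}\Big),$$
where $\mathcal K_v$ is the modified Bessel function of the second kind. The second is the CH class of Ma and Bhadra (2023), which has polynomial tails governed by $\alpha>0$:
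$$C(h;v,\alpha,\beta,\sigma^2)=\frac{\sigma^2\,\Gamma(v+\alpha)}{\Gamma(v)\Gamma(\alpha)}\int_0^\infty e^{-tv|h|^2/\beta^2}\,t^{\alpha-1}(1+t)^{-v-\alpha}\,dt .$$

With a fixed lengthscale, the Matérn prior attains the minimax rate $n^{-\eta/(2\eta+d)}$ when $v=\eta$ (van der Vaart and van Zanten, 2011). Building on the rescaling method of van der Vaart and van Zanten (2007, 2009), Fang and Bhadra (2023) obtained this rate for both classes whenever $\eta\le v$. They did so first with a lengthscale that depends on $\eta$, and then adaptively with a hyperprior. Their anisotropic result requires a deterministic matrix of bounded condition number, and it gives the isotropic rate. They left open the behavior on anisotropic function classes, the empirical Bayes choice of the lengthscale, and the case of rapidly growing $\alpha$.

Adaptation to directional structure is known for the squared exponential covariance. Bhattacharya, Pati and Dunson (2014) treat anisotropic smoothness along the coordinate axes. Tokdar (2011) and Odin, Bachoc and Lagnoux (2024) treat isotropic functions of an unknown projection. All these rates carry logarithmic factors. Such factors can be avoided by specially constructed series priors (Gao and Zhou, 2016). For Matérn regression on quasi-uniform designs, Sanz-Alonso (2026) gives sharp risk bounds under deterministic tuning.

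The work closest to ours in method concerns the choice of a multiplicative constant in a Gaussian prior. Szabó, van der Vaart and van Zanten (2013) found that, in the white noise model, the marginal likelihood adapts up to half a derivative beyond the regularity of the prior and no further. Our threshold $v+k/2$ is a multivariate form of their phenomenon. Sniekers and van der Vaart (2015) proved oracle inequalities for such a constant in fixed design regression, under conditions on the eigenvalues of the covariance matrix. Rousseau and Szabó (2017) give a general theory of marginal likelihood estimators. A multiplicative constant leaves the eigenvectors of the covariance matrix unchanged. An anisotropy matrix does not, and at an arbitrary design neither eigenvectors nor eigenvalues are available.

We obtain the following results for both covariance classes.

1. The hierarchical and the empirical Bayes posterior satisfy an oracle inequality over all anisotropy matrices, at every design (Theorem 3.4). The likelihood may be maximized without constraints, and the hyperprior needs no upper bound on its tails.
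2. Both posteriors adapt without logarithmic loss to the number of relevant directions, to the directions themselves, and to a separate regularity $\eta_i\le v+k/2$ in each (Theorem 4.2).
3. A matching lower bound holds for all regularities, including those beyond the threshold (Theorem 4.3).

For the CH class the results are uniform over $\alpha\ge\alpha_0$, for any $\alpha_0>0$.

Section 2 introduces the setting. Section 3 contains the oracle inequality and the isotropic rates, and Section 4 the anisotropic rates. Section 5 discusses what remains open. The proofs are in Appendix A, with supporting lemmas in Appendix B.

## 2. Preliminaries

### 2.1 Notation and Spaces of Regular Functions

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\preceq$ for the positive semidefinite order, and $\mathbb S$ for the set of positive semidefinite $d\times d$ matrices. The Fourier transform is $\hat f(\lambda)=\int e^{-\mathrm i\lambda\cdot x}f(x)\,dx$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ never depend on $n$, on the design or on the anisotropy matrix.

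The design points $x_1,\dots,x_n$, $n\ge2$, lie in $\mathcal T=[-1,1]^d$ and may coincide. A function $w$ is identified with its vector of values at these points, and $\|w\|_n^2=|w|^2/n$.

Let $1\le k\le d$ and $\boldsymbol\eta\in(0,\infty)^k$, and let $\underline\eta_i$ be the largest integer strictly below $\eta_i$. A continuous function $g:\mathbb R^k\to[-L,L]$ supported in $[-2,2]^k$ is *$\boldsymbol\eta$-regular with radius $L$* if, for all $i$, $z$ and $t$,
$$|\partial_i^{\underline\eta_i}g(z+te_i)-\partial_i^{\underline\eta_i}g(z)|\le L|t|^{\eta_i-\underline\eta_i},\qquad \int|\lambda_i|^{2\eta_i}|\hat g(\lambda)|^2d\lambda\le L^2. \tag{1}$$
Our upper bounds use the second condition only when $\eta_i=v+k/2$.

Let $\mathcal W(k,\boldsymbol\eta,L)$ be the set of functions $w_0(x)=g(Px)$, where $g$ is as above and $P$ is a $k\times d$ matrix whose rows have $\ell_1$-norm at most one. The rows need not be orthogonal. When $k=d$, $P=I$ and all $\eta_i=\eta$, we call $w_0$ *$\eta$-regular*. After rescaling the domain, extending and cutting off, this covers the class $C^\eta\cap H^\eta$ of Fang and Bhadra (2023).

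The classical minimax rate for regularity $\boldsymbol\eta$ is $n^{-1/(2+\sum_i1/\eta_i)}$ (see Hoffmann and Lepski, 2002). No estimator improves on it uniformly over designs, even if $P$ is known.

### 2.2 Matérn and CH Covariances as Scale Mixtures

For $B\in\mathbb S$ we consider the covariance function
$$C_B(h)=\sigma^2\rho(h^\top Bh),\qquad \rho(t)=E\,e^{-\Theta^2t},$$
where $\sigma^2>0$ is fixed and $\Theta$ is a positive random variable. We assume throughout that, for some $c_0\ge1$,
$$c_0^{-1}u^{-2v}\le P(\Theta\ge u)\le c_0u^{-2v},\qquad u\ge1. \tag{2}$$
The upper bound then holds for all $u>0$.

Let $\Gamma_v$ and $\Gamma_\alpha$ be independent gamma variables with unit scale and the indicated shapes. The two classes correspond to
$$\text{Matérn: }\ \Theta^2=\frac1{\Gamma_v},\quad B=\frac{v}{2\phi^2}I;\qquad\quad \text{CH: }\ \Theta^2=\frac{\Gamma_\alpha}{\alpha\Gamma_v},\quad B=\frac{v\alpha}{\beta^2}I .$$
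A general $B$ gives their anisotropic versions. Lemma B.1 verifies (2), with a constant that is uniform over $\alpha\ge\alpha_0$. Our bounds depend on the law of $\Theta$ only through $v$ and $c_0$. Hence $\alpha$ may grow with $n$ at any speed, with $\beta/\sqrt\alpha$ acting as the lengthscale.

### 2.3 Hierarchical and Empirical Bayes Regression with Fixed Design

We observe $Y=w_0+\xi\in\mathbb R^n$. The errors are independent and Gaussian with known variance, which we normalize so that $\xi\sim N(0,I)$. Put $F(K)=\log\det(I+K)$ and
$$K_B=\big(C_B(x_i-x_j)\big)_{i,j},\quad S_B=K_B(I+K_B)^{-1},\quad F_B=F(K_B),\quad D_B=w_0^\top(I+K_B)^{-1}w_0 .$$
Given $B$, the posterior of $w$ is $N(S_BY,S_B)$. Up to an additive constant, minus twice the log marginal likelihood is
$$\ell(B)=Y^\top(I+K_B)^{-1}Y+F_B .$$

Fix a nonempty set $\mathcal B\subset\mathbb S$. We study two procedures.

**Empirical Bayes.** Choose a measurable $\hat B\in\mathbb S$ with $\ell(\hat B)\le\inf_{\mathcal B}\ell+1$, and let $\hat\pi$ be the point mass at $\hat B$. Deterministic rescaling is the case $\mathcal B=\{\hat B\}$.

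**Hierarchical Bayes.** Let $\hat\pi(dB)\propto e^{-\ell(B)/2}\pi(dB)$, where the hyperprior $\pi$ on $\mathbb S$ satisfies, for a constant $c_1$,
$$\pi\{B':\|B'-B\|\le\delta\}\ge\exp\big[-c_1\{\det(I+B)^{1/2}+\log^2\delta\}\big],\qquad B\in\mathcal B,\ 0<\delta\le1. \tag{3}$$

Condition (3) holds with $\mathcal B=\mathbb S$ if $B=A^\top A$ and the entries of the $d\times d$ matrix $A$ are independent Laplace or Cauchy variables. To see this, integrate over $\|A-B^{1/2}\|\le\delta/(3+3\|B\|^{1/2})$. It holds with $\mathcal B=\{a^2I:a>0\}$ if $a^d$ has a gamma distribution. Every hyperprior of Fang and Bhadra (2023) satisfies it with $\mathcal B=\{a^2I:a\ge a_0\}$ for some $a_0$.

For either procedure, the posterior and its risk are
$$\Pi_n(\cdot\mid Y)=\int N(S_BY,S_B)\,\hat\pi(dB),\qquad \mathrm{Risk}_n(w_0)=E_{w_0}\int\|w-w_0\|_n^2\,d\Pi_n(w\mid Y).$$
A bound $\mathrm{Risk}_n\lesssim\varepsilon_n^2$ implies that the posterior contracts at the rate $\varepsilon_n$ and that the posterior mean converges at that rate.

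We use two standard facts. If a kernel has Gram matrix $K$ and reproducing kernel Hilbert space (RKHS) $\mathbb H$, then for $f\in\mathbb R^n$,
$$f^\top(I+K)^{-1}f=\min_{h\in\mathbb H}\big\{|f-h|^2+\|h\|_{\mathbb H}^2\big\}=\max_{c\in\mathbb C^n\setminus\{0\}}\frac{|c^*f|^2}{c^*(I+K)c}. \tag{4}$$
If the kernel is stationary on $\mathbb R^p$ with spectral density $m$, then $\|h\|_{\mathbb H}^2=(2\pi)^{-2p}\int|\hat h|^2/m$.

## 3. An Oracle Inequality and Posterior Contraction Rates for Isotropic Cases

The quantities $F_B$ and $D_B$ play the roles of the small ball exponent and the decentering term in the usual concentration function. In Sections 3.1 and 3.2 the matrix $B$ is arbitrary, and constants depend only on $d,v,\sigma^2,c_0,c_1$.

### 3.1 The Log-Determinant at an Arbitrary Design

Write $B=A^\top A$, where $A$ is $p\times d$ and $1\le p\le d$, and put $y_i=Ax_i$. For $j\ge0$, let $\mathcal Q_j$ be the partition of $\mathbb R^p$ into dyadic cubes of side $2^{-j}$. For $Q\in\mathcal Q_j$ define
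$$n(Q)=\#\{i:y_i\in Q\},\qquad \mu(Q)=4^{-vj}n(Q),\qquad N_j=\sum_{Q\in\mathcal Q_j}\min\{1,\mu(Q)\}.$$

**Lemma 3.1.** *For every design and every $A$, we have $F_B\asymp\sum_{j\ge0}N_j$ and $\operatorname{tr}S_B\gtrsim\sup_jN_j$.*

Counting dyadic cubes to estimate a spectrum is an idea of Birman and Solomyak (1967). For a fixed Matérn kernel, Janz, Akhavan and Tsybakov (2026) determine the order of the maxima of $F_B$ and $\operatorname{tr}S_B$ over designs. We need an estimate at each individual design, in order to deduce the next lemma.

**Lemma 3.2.** *Let $G_B=F_B-\operatorname{tr}S_B$. For every design and every $B\in\mathbb S$,*
$$\operatorname{tr}S_B\le F_B\lesssim G_B .$$

This is the key step. Since $E\,\ell(B)=n+D_B+G_B$, the marginal likelihood penalizes $G_B$, whereas the spread of the posterior is $\operatorname{tr}S_B$. For general covariance matrices the first does not control the second: $K=n^{-1/2}I$ has $G\asymp1$ and $\operatorname{tr}S\asymp\sqrt n$. Lemma 3.2 excludes this behavior under (2), and so replaces the sieves and entropy bounds of the usual approach.

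### 3.2 The Oracle Inequality

We split the likelihood into its mean and a random remainder, as in Sniekers and van der Vaart (2015), and control the remainder over the whole cone $\mathbb S$.

**Lemma 3.3.** *Let $R_B=D_B+G_B$. There is a random variable $Z\ge0$ with $EZ\lesssim\log n+\|w_0\|_n^2$ such that, for all $B\in\mathbb S$,*
$$\big|\ell(B)-|\xi|^2-R_B\big|\le\tfrac12R_B+Z,\qquad |S_BY-w_0|^2\le8R_B+Z. \tag{5}$$
*The constant depends only on $d$ and $\sigma^2$. One such $Z$ can be chosen for any $n$ laws of $\Theta$ simultaneously.*

**Theorem 3.4.** *Put $\mathrm{pen}(B)=0$ for empirical Bayes and $\mathrm{pen}(B)=\det(I+B)^{1/2}+\log^2n$ for hierarchical Bayes. For every design and every $w_0$,*
$$n\,\mathrm{Risk}_n(w_0)+E\int D_B\,\hat\pi(dB)\ \lesssim\ \inf_{B\in\mathcal B}\{D_B+F_B+\mathrm{pen}(B)\}+\log n+\|w_0\|_n^2 .$$

The logarithms enter additively, so they do not affect polynomial rates.

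### 3.3 Adaptive Posterior Contraction Rates

**Theorem 3.5.** *Let $\mathcal B\supset\{a^2I:a>0\}$, $\eta>0$ and $\eta^*=\min(\eta,v+d/2)$. For both procedures, as $n\to\infty$,*
$$\sup_{x_1,\dots,x_n}\ \sup_{w_0}\ \mathrm{Risk}_n(w_0)\asymp n^{-2\eta^*/(2\eta^*+d)},$$
*where $w_0$ ranges over the $\eta$-regular functions of radius $L$. If $\eta\le v$, it suffices that $\mathcal B\supset\{a^2I:a\ge a_0\}$ for some $a_0>0$.*

The last sentence gives the adaptive rates of Fang and Bhadra (2023, Theorems 3.11 and 3.13), in the form of a risk bound. It does so without their upper bound on the hyperprior density and without their condition $\alpha>d/2+1$.

For $\eta>v$ the gain is a power of $n$. For example, take the exponential covariance ($v=1/2$) in the plane and $\eta=3/2$. Their theorem gives the rate $n^{-1/6}$, while Theorem 3.5 gives the minimax rate $n^{-3/10}$. The lengthscale that achieves this tends to infinity.

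## 4. Posterior Contraction Rates under Unknown Anisotropy

Given $k$ and $\boldsymbol\eta$, define
$$s=v+\frac k2,\qquad \eta_i^*=\min(\eta_i,s),\qquad \varepsilon_n=n^{-1/(2+\sum_i1/\eta_i^*)} .$$
For a fixed $a_0>0$ and a matrix $P$ as in Section 2.1, let
$$B_n(P)=P^\top\operatorname{diag}(a_1^2,\dots,a_k^2)\,P,\qquad a_i=a_0\,\varepsilon_n^{1/v-1/\eta_i^*}.$$
This matrix may be singular, and some $a_i$ may diverge while others tend to zero.

**Lemma 4.1.** *Let $w_0=g(P\,\cdot)\in\mathcal W(k,\boldsymbol\eta,L)$ and $B=B_n(P)$. Uniformly in $g$, $P$ and the design,*
$$D_B+F_B+\det(I+B)^{1/2}\lesssim n\varepsilon_n^2 .$$

Since $\log^2n\lesssim n\varepsilon_n^2$ and $\|w_0\|_n\le L$, inserting Lemma 4.1 into Theorem 3.4 proves our main upper bound.

**Theorem 4.2.** *Use either procedure with $\mathcal B=\mathbb S$. For every $k\le d$, $\boldsymbol\eta\in(0,\infty)^k$ and $L>0$,*
$$\sup_{x_1,\dots,x_n}\ \sup_{w_0\in\mathcal W(k,\boldsymbol\eta,L)}\mathrm{Risk}_n(w_0)\lesssim\varepsilon_n^2 .$$
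*For a smaller set $\mathcal B$, the bound holds over those $w_0=g(P\,\cdot)$ for which $B_n(P)\in\mathcal B$.*

With $\mathcal B=\mathbb S$, the procedures use no knowledge of $k$, $P$, $\boldsymbol\eta$ or $L$. The next theorem shows that the rate is exact, and that it is attained at an ordinary design.

**Theorem 4.3.** *Let $P=(I_k\ \ 0)$ and use either procedure, with $B_n(P)\in\mathcal B$. Let the design points be independent and uniform on $\mathcal T$. For every $\zeta\in(0,1)$ there are $c>0$ and $w_{0,n}=g_n(P\,\cdot)\in\mathcal W(k,\boldsymbol\eta,L)$ such that*
$$\liminf_{n\to\infty}E\,\Pi_n\big(\|w-w_{0,n}\|_n\ge c\,\varepsilon_n\mid Y\big)\ge1-\zeta ,$$
*where the data are generated under $w_{0,n}$ and the expectation includes the design. If all $\eta_i\ge s$, then $w_{0,n}$ is a trigonometric polynomial that does not depend on $n$.*

Consequently the supremum in Theorem 4.2 is of exact order $\varepsilon_n^2$. It is of minimax order if and only if $\max_i\eta_i\le v+k/2$. Saturation occurs separately in each direction, and its level depends on the number $k$ of relevant directions and not on $d$.

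Saturation can be removed by estimating $v$ as well. In the next theorem we display the dependence on $v$.

**Theorem 4.4.** *Use the Matérn class, or the CH class with fixed $\alpha$. Fix $\gamma\ge0$. Let $(\hat v,\hat B)$ be measurable and minimize $\ell(v,B)+\gamma F_{v,B}$ over $\{1,\dots,n\}\times\mathbb S$, to within $1$. For every $k\le d$, $\boldsymbol\eta\in(0,\infty)^k$ and $L>0$, and all $n\ge\max_i\eta_i$,*
$$\sup_{x_1,\dots,x_n}\ \sup_{w_0\in\mathcal W(k,\boldsymbol\eta,L)}E\|S_{\hat v,\hat B}Y-w_0\|_n^2\lesssim n^{-2/(2+\sum_i1/\eta_i)}.$$
*If $\gamma>0$, the risk of the full plug-in posterior satisfies the same bound.*

The case $\gamma=0$ is ordinary maximum marginal likelihood.

## 5. Discussion

We have determined the worst-case contraction rate of Matérn and CH priors with a learned anisotropy matrix, for every value of the regularities. This answers the questions of Fang and Bhadra (2023) on anisotropic classes, empirical Bayes and large $\alpha$.

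As in their work, the loss is the empirical norm, and the noise variance and $\sigma^2$ are fixed. We have not treated integrated losses, or the cost of maximizing the likelihood globally. When $v$ is estimated with $\gamma=0$, Theorem 4.4 covers only the posterior mean. It would cover the whole posterior if the constant in Lemma 3.2 were shown to stay bounded as $v\to\infty$.

## Appendix A. Proofs of Main Results

### A.1 Proof of Lemma 3.1

*Step 1: a reference kernel.* Fix a smooth even function $\psi:\mathbb R^p\to[0,1]$ that equals one on $[-1,1]^p$ and vanishes outside $[-2,2]^p$. Put $\psi_{j,z}(y)=2^{-vj}\psi(2^jy-z)$, and consider the kernel
$$\sum_{l\ge j}\int_{\mathbb R^p}\psi_{l,z}(y)\psi_{l,z}(y')\,dz .$$
Let $\mathbb H_j$ be its RKHS and $M_j$ its Gram matrix at $y_1,\dots,y_n$. The entries of $M_j$ are $O(4^{-vj})$. The kernel is stationary, with spectral density
$$(2\pi)^{-p}\sum_{l\ge j}2^{-(2v+p)l}|\hat\psi(2^{-l}\lambda)|^2\asymp(2^j+|\lambda|)^{-2v-p}. \tag{6}$$
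The upper bound holds because $\hat\psi$ decays rapidly, and the lower bound because $\hat\psi(0)>0$. By (6) and a change of variables, $\|\psi_{j,z}\|_{\mathbb H_{j+1}}\lesssim1$.

Regard $\psi_{j,z}$ as a vector in $\mathbb R^n$. Then $M_j-M_{j+1}=\int\psi_{j,z}\psi_{j,z}^\top\,dz$, and concavity of $F$ gives
$$\int\psi_{j,z}^\top(I+M_j)^{-1}\psi_{j,z}\,dz\le F(M_j)-F(M_{j+1})\le\int\psi_{j,z}^\top(I+M_{j+1})^{-1}\psi_{j,z}\,dz. \tag{7}$$

Taking $h=0$ or $h=\psi_{j,z}$ in (4), the right integrand is $\lesssim\min(1,|\psi_{j,z}|^2)$. This is at most the sum of $\min\{1,\mu(Q)\}$ over those $Q\in\mathcal Q_j$ for which $2^jQ$ meets $z+[-2,2]^p$. Each $Q$ occurs for a set of $z$ of volume $5^p$. So the right side of (7) is $\lesssim N_j$.

For the left side, let $n(Q)>0$ and $z\in2^jQ$. Then $\psi_{j,z}=2^{-vj}$ on $Q$. Take $c$ in (4) to be the indicator of $\{i:y_i\in Q\}$. The left integrand is then at least
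$$\frac{4^{-vj}n(Q)^2}{n(Q)+C4^{-vj}n(Q)^2}=\frac{\mu(Q)}{1+C\mu(Q)} .$$
The cubes $2^jQ$ are disjoint and have unit volume, so the left side of (7) is $\gtrsim N_j$. It also equals $\operatorname{tr}\{(I+M_j)^{-1}(M_j-M_{j+1})\}$. Since $F(M_j)\to0$ as $j\to\infty$, we conclude that
$$F(M_0)\asymp\sum_jN_j,\qquad \operatorname{tr}\{M_j(I+M_j)^{-1}\}\gtrsim N_j. \tag{8}$$

*Step 2: lower bounds.* The matrix $K_B$ is the Gram matrix at the $y_i$ of the kernel $\sigma^2\rho(|h|^2)$ on $\mathbb R^p$. This kernel has spectral density
$$m(\lambda)=\sigma^2E\big[(4\pi\Theta^2)^{-p/2}e^{-|\lambda|^2/(4\Theta^2)}\big].$$
By (2), there is a constant $C$ with $P(u\le\Theta<Cu)\gtrsim u^{-2v}$ for $u\ge1$. Taking $u=1+|\lambda|$ gives
$$m(\lambda)\gtrsim(1+|\lambda|)^{-2v-p}. \tag{9}$$
Hence $K_B\succeq cM_0\succeq cM_j$ for some $c\in(0,1]$. The maps $K\mapsto F(K)$ and $K\mapsto\operatorname{tr}\{K(I+K)^{-1}\}$ are increasing, concave and zero at $K=0$. Both lower bounds therefore follow from (8).

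*Step 3: upper bound.* By Fischer's determinant inequality, $F_B$ is at most the sum of $F$ over the diagonal blocks of $K_B$ that correspond to the cubes of $\mathcal Q_0$. The quantity $\sum_jN_j$ is additive over these cubes. We may thus assume that all $y_i$ lie in one unit cube.

Split the kernel according to whether $\Theta\ge1$ or $\Theta<1$. By (2), the first part has spectral density at most a constant times
$$\sum_{l\ge0}2^{-(2v+p)l}\exp(-4^{-l}|\lambda|^2/16)\lesssim(1+|\lambda|)^{-2v-p}.$$
The second part has bounded derivatives of each order. Multiplying it by $\psi(h)$ does not change its values at the differences $y_i-y_j$. The product is smooth and compactly supported, so its Fourier transform is $O((1+|\lambda|)^{-2v-p})$ in absolute value.

Comparison with (6) gives $K_B\preceq CM_0$ for some $C\ge1$. Hence $F_B\le CF(M_0)\lesssim\sum_jN_j$. ∎

### A.2 Proof of Lemma 3.2

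The first inequality follows from $t/(1+t)\le\log(1+t)$. For the second, take $A=B^{1/2}$, so that $p=d$.

Call a cube *heavy* if $\mu(Q)\ge1$, and let $H$ be the number of heavy cubes of all levels. By Lemma 3.1, $H\lesssim F_B$. Every occupied cube of $\mathcal Q_0$ is heavy. Hence every occupied cube that is not heavy is contained in a non-heavy child $Q'$ of a heavy cube, and there are at most $2^dH$ such children. The $2^{dl}$ cubes lying $l\ge0$ levels below $Q'$ have total $\mu$ equal to $4^{-vl}\mu(Q')<4^{-vl}$. So for every integer $q\ge1$,
$$\sum_{j\ge0}\sum_{Q\in\mathcal Q_j}\min\{1,q\mu(Q)\}\le H+2^dH\sum_{l\ge0}\min(2^{dl},q4^{-vl})\lesssim q^{d/(2v+d)}H .$$

Now repeat each design point $q$ times. This multiplies every $\mu(Q)$, and every nonzero eigenvalue of $K_B$, by $q$. Lemma 3.1 for the repeated design gives
$$F(qK_B)\le Cq^{d/(2v+d)}F_B,$$
with $C$ independent of $q$. Fix $q\ge2$ so large that $Cq^{d/(2v+d)}\le q/2$.

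The ratio
$$\frac{q\log(1+t)-\log(1+qt)}{\log(1+t)-t/(1+t)}$$
is continuous on $(0,\infty)$, with limits $q^2-q$ at zero and $q-1$ at infinity. It is therefore bounded by some $C_q$. Summing over the eigenvalues of $K_B$ yields
$$\tfrac q2F_B\le qF_B-F(qK_B)\le C_qG_B .\qquad∎$$

### A.3 Proof of Lemma 3.3

We use Lemma 1 of Laurent and Massart (2000). If $0\preceq T\preceq I$ and $x>0$, each of the events
$$\xi^\top T\xi-\operatorname{tr}T>2\sqrt{x\operatorname{tr}T^2}+2x,\qquad \xi^\top T\xi-\operatorname{tr}T<-2\sqrt{x\operatorname{tr}T^2} \tag{10}$$
has probability at most $e^{-x}$.

*Step 1: a fixed matrix.* Drop the subscript $B$. Since $(I+K)^{-1}=I-S$,
$$\ell-|\xi|^2-R=2\xi^\top(I-S)w_0-(\xi^\top S\xi-\operatorname{tr}S).$$
We have $|(I-S)w_0|^2\le D$. We also have $\operatorname{tr}S^2\le2G$, because $-\log(1-t)-t\ge t^2/2$ on $[0,1)$. By the Gaussian tail bound and (10), with probability at least $1-5e^{-x}$,
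$$\begin{aligned}
2|\xi^\top(I-S)w_0|&\le2\sqrt{2xD}\le D/2+4x,\\
|\xi^\top S\xi-\operatorname{tr}S|&\le2\sqrt{2xG}+2x\le G/2+6x,\\
|S\xi|^2&\le2\operatorname{tr}S^2+3x\le4G+3x .
\end{aligned}$$
As $|SY-w_0|^2\le2D+2|S\xi|^2$, both parts of (5) hold on this event with $10x$ in place of $Z$.

*Step 2: a finite net.* The function $\rho$ decreases continuously and strictly from $1$ to $0$. Put $t_l=\rho^{-1}(l/n^2)$ for $1\le l\le n^2$. Classify the matrices $B$ according to which of the $n^4$ inequalities
$$(x_i-x_j)^\top B(x_i-x_j)\le t_l$$
they satisfy. These inequalities are affine in $B$, which ranges over a space of dimension at most $d^2$. By Sauer's lemma there are at most $(n^4+1)^{d^2+1}$ classes.

Choose one matrix from each class, and do so for each of the $n$ laws of $\Theta$ if there are several. Let $Z_0\ge0$ be the smallest number for which (5) holds at all the chosen matrices. Step 1 and a union bound give $EZ_0\lesssim\log n$.

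*Step 3: all matrices.* If $B$ and $B'$ are in the same class, the entries of $K_B$ and $K_{B'}$ differ by at most $\sigma^2/n^2$. The resolvent identity then gives
$$\|S_B-S_{B'}\|\le\|K_B-K_{B'}\|\le\sigma^2/n .$$
By Weyl's inequality, $F$ and $\operatorname{tr}S$ change by at most $\sigma^2$. So every term of (5) changes by at most a constant times $1+(|\xi|^2+|w_0|^2)/n$. Adding a multiple of this quantity to $Z_0$ defines $Z$. ∎

### A.4 Proof of Theorem 3.4

Fix $B_0\in\mathcal B$. We first show that
$$\int\ell\,d\hat\pi\le\ell(B_0)+C\{1+|Y|^2/n+\mathrm{pen}(B_0)\}. \tag{11}$$
For empirical Bayes this holds by definition. For hierarchical Bayes, the Kullback–Leibler divergence of $\hat\pi$ from $\pi$ is nonnegative. Hence, for any neighborhood $\mathcal U$ of $B_0$,
$$\int\ell\,d\hat\pi\le-2\log\int e^{-\ell/2}d\pi\le\sup_{\mathcal U}\ell-2\log\pi(\mathcal U).$$

Let $b=\min(1,v/2)$. By (2),
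$$|\rho(t)-\rho(t')|\le E\min(1,\Theta^2|t-t'|)\le|t-t'|^b\,E\Theta^{2b}\lesssim|t-t'|^b .$$
Take $\mathcal U=\{B:\|B-B_0\|\le n^{-2/b}\}$. On $\mathcal U$ the entries of $K_B-K_{B_0}$ are $O(n^{-2})$. As in Step 3 of Section A.3, this gives $|\ell(B)-\ell(B_0)|\lesssim1+|Y|^2/n$. By (3), $-\log\pi(\mathcal U)\lesssim\mathrm{pen}(B_0)$. This proves (11).

Applying (5) to both sides of (11), we obtain
$$\tfrac12\int R_B\,\hat\pi(dB)\le\tfrac32R_{B_0}+2Z+C\{1+|Y|^2/n+\mathrm{pen}(B_0)\}.$$
Given $B$, the posterior expectation of $|w-w_0|^2$ is $|S_BY-w_0|^2+\operatorname{tr}S_B$. By (5) and Lemma 3.2, this is $\lesssim R_B+Z$. Finally, $D_B\le R_B$ and $R_{B_0}\le D_{B_0}+F_{B_0}$. Take expectations, and then the infimum over $B_0$. ∎

### A.5 Proof of Lemma 4.1

Write $\varepsilon=\varepsilon_n$, $r=\varepsilon^{1/v}\le1$ and $J_i=\varepsilon^{-1/\eta_i^*}\ge1$. Then
$$a_i=a_0rJ_i,\qquad \prod_iJ_i=n\varepsilon^2=nr^{2v}.$$
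Take $A=\operatorname{diag}(a_1,\dots,a_k)P$, so that $p=k$. By Hadamard's inequality,
$$\det(I+B)=\det(I+AA^\top)\le\prod_i(1+a_i^2)\lesssim(n\varepsilon^2)^2 .$$

*The term $F_B$.* The points $Ax_1,\dots,Ax_n$ lie in $\prod_i[-a_i,a_i]$. If $2^jr<1$, counting the cubes that meet this box gives
$$N_j\lesssim\prod_i(1+2^jrJ_i)\lesssim1+2^jr\prod_iJ_i .$$
These levels contribute $O(\log n+n\varepsilon^2)$. The remaining levels contribute at most $\sum_{2^jr\ge1}n4^{-vj}\lesssim nr^{2v}$. By Lemma 3.1, $F_B\lesssim n\varepsilon^2$.

*The term $D_B$.* We approximate $g$ by convolution with a higher-order kernel, as in van der Vaart and van Zanten (2009). Let $\chi$ be a real even Schwartz function on $\mathbb R$ whose Fourier transform equals one near zero and vanishes outside $[-1,1]$. Let $T_i$ denote convolution with $J_i\chi(J_i\,\cdot)$ in the $i$th variable, and put $\tilde g=T_1\cdots T_kg$.

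The function $\chi$ integrates to one and its moments of positive order vanish. Taylor's formula and (1) therefore give $\|g-T_ig\|_\infty\lesssim J_i^{-\eta_i}\le\varepsilon$. The $T_i$ are uniformly bounded in the supremum norm, so telescoping gives $\|g-\tilde g\|_\infty\lesssim\varepsilon$.

We next show that
$$\int_{|\lambda_i|\le J_i}|\lambda_i|^{2s}|\hat g(\lambda)|^2d\lambda\lesssim J_i^{2(s-\eta_i^*)}=J_i^{2s}\varepsilon^2. \tag{12}$$
For $\eta_i=s$ this is the second condition in (1). Otherwise, let $u\ge1$ and take the difference of $g$ of order $\underline\eta_i+1$ with step $e_i/u$. It is bounded by $Lu^{-\eta_i}$ and is supported in a fixed bounded set. By Plancherel's theorem,
$$\int_{u\le|\lambda_i|\le2u}|\hat g|^2\lesssim u^{-2\eta_i}.$$
Summing over dyadic $u$, and using $\int|\hat g|^2\lesssim1$ for $|\lambda_i|\le1$, proves (12).

Put $h(y)=\tilde g(y_1/a_1,\dots,y_k/a_k)$, so that $h(Ax)=\tilde g(Px)$. Let $\mathbb H$ be the RKHS of $\sigma^2\rho(|\cdot|^2)$ on $\mathbb R^k$. By (9) with $p=k$, and then by (12),
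$$\|h\|_{\mathbb H}^2\lesssim\Big(\prod_ia_i\Big)\int_{\prod_i[-J_i,J_i]}\Big(1+\sum_i\Big|\frac{\lambda_i}{a_i}\Big|^{2s}\Big)|\hat g|^2\lesssim r^kn\varepsilon^2\,(1+r^{-2s}\varepsilon^2)\lesssim n\varepsilon^2 .$$
The last step uses $r^{k-2s}=\varepsilon^{-2}$. Now (4) gives $D_B\lesssim n\varepsilon^2$. ∎

### A.6 Proof of Theorem 4.3

We show that every $B$ either has a large posterior spread or fits the truth so badly that $\hat\pi$ avoids it. Keep $J_i$ from Section A.5, and put $J=\operatorname{diag}(J_1,\dots,J_k)$. Fix an integer $q>s$. The number $\kappa\ge1$ will be chosen below. Implied constants may depend on $\zeta$ but not on $\kappa$.

*Step 1: the true function.* Put
$$\omega_i=\begin{cases}4\pi\lceil J_i/\kappa\rceil,&\eta_i<s,\\ 4\pi,&\eta_i\ge s,\end{cases}\qquad b_i=c_2\,\omega_i^{-\eta_i},\qquad w_{0,n}(x)=\sum_{i\le k}b_i\cos(\omega_ix^{(i)}),$$
where $x^{(i)}$ is the $i$th coordinate of $x$. Let $g_n$ be this sum, viewed as a function on $\mathbb R^k$, multiplied by the cutoff $\psi$ of Section A.1.

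In the $i$th variable, the $l$th derivative of the $i$th term is $O(c_2\omega_i^{l-\eta_i})$. In each other variable, its derivatives are $O(c_2)$. Interpolating between integer orders gives both conditions in (1), provided $c_2\in(0,1]$ is small enough. The choice of $c_2$ does not depend on $n$ or $\kappa$. By Theorem 3.4 and Lemma 4.1, at every design,
$$E\int D_B\,\hat\pi(dB)\lesssim n\varepsilon_n^2. \tag{13}$$

Define $H_B$ and $V_B$ as in (15) below, so that $V_B=\det(I+H_B)^{1/2}$. Since $\min_i b_i\gtrsim\varepsilon_n$ and $n\varepsilon_n^2\to\infty$, Lemma B.4 applies. For large $n$, the conclusions of Lemmas B.3 and B.4 hold on a set $\Omega_n$ of designs with probability at least $1-\zeta/2$. Fix a design in $\Omega_n$.

*Step 2: matrices with $V_B\le\kappa^{-k}n\varepsilon_n^2$.* For these, $\det\{J^{-1}(I+H_B)J^{-1}\}\le\kappa^{-2k}$. So there is a unit vector $u$ with $u^\top J^{-1}H_BJ^{-1}u\le\kappa^{-2}$. Choose $i$ with $|u_i|\ge k^{-1/2}$, and put
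$$\tau=\frac{J_i}{2q\,\omega_i}\,J^{-1}u .$$
Then $\omega_i|\tau_i|=|u_i|/(2q)$ and $\tau^\top H_B\tau\le\{J_i/(\kappa\omega_i)\}^2$.

Moreover, $\max_l|\tau_l|\le1/(2q)$ for large $n$. If $\eta_i\ge s$, this is because $J_i=\min_lJ_l$. If $\eta_i<s$, it is because $J_i/\omega_i\le\kappa$ and every $J_l\to\infty$. Lemma B.4 now gives
$$D_B\gtrsim\frac{nb_i^2}{1+\{J_i/(\kappa\omega_i)\}^{2s}} .$$
If $\eta_i<s$, the denominator is at most $2$, and $b_i\gtrsim\kappa^{\eta_i}\varepsilon_n$ for large $n$. If $\eta_i\ge s$, then $b_i\gtrsim1$ and $J_i^{2s}=\varepsilon_n^{-2}$. In both cases, for large $n$,
$$D_B\gtrsim\kappa^{2\eta_i^*}\,n\varepsilon_n^2. \tag{14}$$
By (13), (14) and Markov's inequality, the expected $\hat\pi$-mass of these matrices is $\lesssim\kappa^{-2\min_l\eta_l^*}$. Fix $\kappa$ so that it is at most $\zeta/2$.

*Step 3: the remaining matrices.* If $V_B>\kappa^{-k}n\varepsilon_n^2$ and $n$ is large, Lemma B.3 gives $\operatorname{tr}S_B\ge2c^2n\varepsilon_n^2$ for some $c=c(\kappa)>0$. By Anderson's inequality and the second bound in (10), the law $N(S_BY,S_B)$ gives the set $\{|w-w_{0,n}|^2<\frac12\operatorname{tr}S_B\}$ mass at most
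$$\exp(-\operatorname{tr}S_B/16)\le\exp(-c^2n\varepsilon_n^2/8)\to0 .$$
Combining this with Step 2 and the bound on the probability of $\Omega_n$ proves the theorem. ∎

### A.7 Proof of Theorem 3.5

Apply Theorems 4.2 and 4.3 with $k=d$, $P=I$ and all $\eta_i=\eta$. Then $B_n(I)=a^2I$ with $a=a_0\varepsilon_n^{1/v-1/\eta^*}$, and $a\ge a_0$ when $\eta\le v$. For the lower bound, the supremum of the risk over designs is at least its average over uniform designs. ∎

### A.8 Proof of Theorem 4.4

Apply Lemma 3.3 to the $n$ laws of $\Theta$ given by $v=1,\dots,n$. Let $v_0=\lceil\max_i\eta_i\rceil$, and let $B_0=B_n(P)$ be computed with $v=v_0$, so that $\eta_i^*=\eta_i$. Comparing the criterion at $(\hat v,\hat B)$ and at $(v_0,B_0)$ by means of (5) gives
$$\tfrac12R_{\hat v,\hat B}+\gamma F_{\hat v,\hat B}\le\tfrac32R_{v_0,B_0}+\gamma F_{v_0,B_0}+2Z+1 .$$
By Lemma 4.1, used only at $v_0$, the right side has expectation $O(n\varepsilon_n^2)$. The second part of (5) now bounds the error of the posterior mean. If $\gamma>0$, the spread is also controlled, since $\operatorname{tr}S_{\hat v,\hat B}\le F_{\hat v,\hat B}$. ∎

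## Appendix B. Ancillary Results

**Lemma B.1.** *The Matérn and CH classes have the representations of Section 2.2 and satisfy (2). The constant $c_0$ depends only on $v$ and, for the CH class, on a lower bound $\alpha_0>0$ for $\alpha$.*

*Proof.* The integral formula for $\mathcal K_v$ gives $2^{1-v}z^v\mathcal K_v(z)/\Gamma(v)=E\exp\{-z^2/(4\Gamma_v)\}$. The density in the definition of the CH covariance is that of $\Gamma_\alpha/\Gamma_v$. This proves the representations.

In both cases $\Theta^2=X/\Gamma_v$, with $X=1$ or $X=\Gamma_\alpha/\alpha$. Hence, for $u\ge1$,
$$P(X\ge\tfrac12)\,P\{\Gamma_v\le1/(2u^2)\}\le P(\Theta\ge u)\le\frac{EX^v}{\Gamma(v+1)}\,u^{-2v},$$
and $P\{\Gamma_v\le1/(2u^2)\}\gtrsim u^{-2v}$. In the CH case, $EX^v=\Gamma(\alpha+v)/\{\alpha^v\Gamma(\alpha)\}$ is bounded on $[\alpha_0,\infty)$. The Paley–Zygmund inequality gives $P(X\ge\frac12)\ge1/\{4(1+1/\alpha_0)\}$. ∎

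In the rest of this appendix the design points are independent with the uniform law $\mathbb P$ on $\mathcal T$, and $\mathbb P_n$ is their empirical measure. Put $\mathsf e_\lambda(x)=e^{-\mathrm i\lambda\cdot x}$. Let $\nu_B$ be the mixture over $\Theta$ of the laws $N(0,2\Theta^2B)$, so that $\sigma^2\nu_B$ is the spectral measure of $C_B$.

Let $B_{[k]}$ be the leading $k\times k$ block of $B$. Define $r_B>0$, $H_B$ and $V_B$ by
$$H_B=r_B^{-2}B_{[k]},\qquad V_B=\det(I+H_B)^{1/2}=n\,r_B^{2v}. \tag{15}$$
There is exactly one solution, because the determinant is continuous, nonincreasing in $r_B$ and at least one.

The next lemma uses a Rademacher chaos argument familiar from kernel learning (Ying and Campbell, 2010).

**Lemma B.2.** *Uniformly over measurable $f:\mathcal T\to\mathbb C$ with $|f|\le1$,*
$$E\sup_{B\in\mathbb S}\int|(\mathbb P_n-\mathbb P)(f\mathsf e_\lambda)|^2\,\nu_B(d\lambda)\lesssim1/n .$$

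*Proof.* We may take $f$ real. By symmetrization with independent signs $\epsilon_i$, the left side is at most
$$4n^{-2}E\sup_B\sum_{i,j}\epsilon_i\epsilon_jc_{ij}(B),\qquad c_{ij}(B)=f(x_i)f(x_j)\,\rho\{(x_i-x_j)^\top B(x_i-x_j)\}.$$
The diagonal terms sum to at most $n$.

Condition on the design. The arrays $(c_{ij}(B))_{i<j}$ have Euclidean norm at most $n$. Let $\mathcal N(u)$ be their Euclidean covering number at radius $u$. The chaining bound for Rademacher chaos of order two (de la Peña and Giné, 1999, Corollary 5.1.8) gives
$$E\sup_B\Big|\sum_{i<j}\epsilon_i\epsilon_jc_{ij}(B)\Big|\lesssim n+\int_0^{2n}\log\mathcal N(u)\,du .$$
The functions $h\mapsto\rho(h^\top Bh)$ are a monotone transform of elements of a finite-dimensional vector space. They thus form a VC-subgraph class that is bounded by one and whose index depends only on $d$. Hence $\mathcal N(nu)\le(C/u)^C$ for $0<u\le2$ (van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18 and Theorem 2.6.7). The integral is therefore $O(n)$. ∎

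**Lemma B.3.** *With probability tending to one, $\operatorname{tr}S_B\gtrsim\min(V_B,\,n/\log n)$ for all $B\in\mathbb S$.*

*Proof.* Intersections of $2d$ half-spaces form a VC class. By the relative deviation inequality (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1), with probability tending to one, every such set $O$ satisfies $\mathbb P_n(O)\le2\mathbb P(O)+C(\log n)/n$.

Take $A=B^{1/2}$, with eigenvalues $a_1,\dots,a_d$, and let $j\ge0$ be the smallest integer with $2^{-j}\le r_B$. For $Q\in\mathcal Q_j$, the set $\{x\in\mathcal T:Ax\in Q\}$ lies in a box aligned with the eigenvectors of $A$, with sides $\sqrt d\min(2,2^{-j}/a_l)$. Its probability is therefore at most a constant times
$$\det(I+4^jB)^{-1/2}\le\det(I+r_B^{-2}B_{[k]})^{-1/2}=1/V_B,$$
where we used eigenvalue interlacing. So $\max_Qn(Q)\lesssim n/V_B+\log n$. Also $n4^{-vj}\gtrsim\min(V_B,n)$. It follows that
$$N_j\ge n\min\Big\{\frac1{\max_Qn(Q)},\,4^{-vj}\Big\}\gtrsim\min(V_B,\,n/\log n),$$
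and Lemma 3.1 completes the proof. ∎

**Lemma B.4.** *Fix $\zeta\in(0,1)$ and an integer $q>s=v+k/2$. Let $w_0(x)=\sum_{i\le k}b_i\cos(\omega_ix^{(i)})$, where each $\omega_i$ is a positive multiple of $4\pi$ and $0<b_i\le1$. These parameters may depend on $n$, subject to $\sqrt n\min_ib_i\to\infty$. For large $n$, with probability at least $1-\zeta$,*
$$D_B\gtrsim\frac{nb_i^2}{1+(\tau^\top H_B\tau)^s}$$
*for all $B\in\mathbb S$, all $i\le k$, and all $\tau\in\mathbb R^k$ with $\max_l|\tau_l|\le1/(2q)$ and $1/(2q\sqrt k)\le\omega_i|\tau_i|\le1$. The constant does not depend on the $b_l$ or the $\omega_l$.*

*Proof.* Let $\chi$ be a smooth probability density supported in $(-\frac12,\frac12)$, obtained by mollifying the uniform density on $[-\frac14,\frac14]$. Then $\hat\chi$ vanishes at the nonzero multiples of $4\pi$. Write $\chi_d$ and $\chi_k$ for its tensor powers. Pad $\tau$ with zeros to a vector in $\mathbb R^d$, and put
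$$\varphi_0(x)=e^{-\mathrm i\omega_ix^{(i)}}\chi_d(x),\qquad \varphi(x)=\sum_{l=0}^q(-1)^{q-l}\binom ql\varphi_0(x-l\tau).$$
The function $\varphi$ is bounded and supported in $\mathcal T$, and
$$\hat\varphi(\lambda)=(e^{-\mathrm i\lambda\cdot\tau}-1)^q\,\hat\chi_d(\lambda+\omega_ie_i).$$
Taking $c_j=\overline{\varphi(x_j)}/n$ in (4) gives
$$D_B\gtrsim\frac{|\mathbb P_n(\varphi w_0)|^2}{n^{-1}+\int|\mathbb P_n(\varphi\mathsf e_\lambda)|^2\,\nu_B(d\lambda)}. \tag{16}$$

*Step 1: sampling error.* By Fourier inversion, $\varphi$ is a mixture of the functions $e^{\mathrm iu\cdot x}$. The weights are bounded by $2^q|\hat\chi_d(u+\omega_ie_i)|$, which does not depend on $\tau$ and has integral $O(1)$. Minkowski's inequality and Lemma B.2 therefore give
$$E\sup_{i,\tau,B}\Big\{\int|(\mathbb P_n-\mathbb P)(\varphi\mathsf e_\lambda)|^2\,\nu_B(d\lambda)\Big\}^{1/2}\lesssim n^{-1/2}.$$
Since $|w_0|\le k$, the same argument with $B=0$ gives $E\sup_{i,\tau}|(\mathbb P_n-\mathbb P)(\varphi w_0)|\lesssim n^{-1/2}$. By Markov's inequality, both suprema are $O(n^{-1/2})$ with probability at least $1-\zeta$. We work on this event. There the denominator in (16) is $\lesssim n^{-1}+\int|\hat\varphi|^2d\nu_B$.

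*Step 2: the numerator.* We have $\hat\chi(\omega_i)=\hat\chi(2\omega_i)=0$. So among the frequencies $\pm\omega_le_l$ of $w_0$, the function $\hat\varphi$ can be nonzero only at $-\omega_ie_i$. Thus
$$|\mathbb P(\varphi w_0)|=2^{-d-1}b_i\,|e^{\mathrm i\omega_i\tau_i}-1|^q\gtrsim b_i .$$
As $\sqrt n\,b_i\to\infty$, the numerator in (16) is $\gtrsim b_i^2$ for large $n$.

*Step 3: the denominator.* Put $\varrho=(\tau^\top H_B\tau)^{1/2}$ and $t=r_B\Theta$. Let $\lambda'$ denote the first $k$ coordinates of $\lambda$. Since $|\hat\chi|\le1$,
$$|\hat\varphi(\lambda)|\le\min(2,|\lambda'\cdot\tau|)^q\,|\hat\chi_k(\lambda'+\omega_ie_i)| .$$
Given $\Theta$, we may write $\lambda'=\sqrt2\,tH_B^{1/2}X$ with $X\sim N(0,I_k)$. Then
$$\min(2,|\lambda'\cdot\tau|)\lesssim\min(1,t\varrho)(1+|X|).$$

The factor $(1+|X|)^{2q}$ can be absorbed, up to a constant, by replacing the law of $X$ with $N(0,2I_k)$. Under the new law, $\lambda'$ falls in any given unit ball with probability at most a constant times
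$$\det(I+t^2H_B)^{-1/2}\le(1+t^{-k})/V_B .$$
Because $\hat\chi_k$ decays rapidly, it follows that
$$\int|\hat\varphi|^2d\nu_B\lesssim V_B^{-1}E\big[\min(1,t\varrho)^{2q}(1+t^{-k})\big]\le V_B^{-1}(1+\varrho^k)\,E\min(1,t\varrho)^{2q-k}.$$

By (2), $P(t\varrho\ge u)\le c_0(r_B\varrho)^{2v}u^{-2v}$ for all $u>0$. Since $2q-k>2v$, the last expectation is $\lesssim(r_B\varrho)^{2v}$. By (15), $r_B^{2v}/V_B=1/n$, so
$$\int|\hat\varphi|^2d\nu_B\lesssim n^{-1}(\varrho^{2v}+\varrho^{2s})\lesssim n^{-1}(1+\varrho^{2s}).$$
Inserting these bounds in (16) proves the lemma. ∎
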